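# A Short Proof of Dimensionality Reduction for 2D Point Feature SLAM with Spherical Covariance Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the dimensionality reduction theorem of Wang, Huang, Khosoussi, Frese, Dissanayake & Liu (2015). The theorem concerns 2D point feature Simultaneous Localization and Mapping (SLAM) with $m$ odometry steps, $n$ observed features and positive definite spherical covariance matrices. It replaces the least squares problem in $3m+2n$ variables by one in the $m$ robot orientations, in which the position terms become an explicit sum of cosines. We assign to each pose one fixed vector, computed from the measurements of that pose before any rotation is applied. Completing a square shows that the optimal positions are the sum of these vectors, each rotated by the orientation of its pose. The law of cosines for this sum then gives the reduced objective function with the original constants, for every $m$.

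**Key words:** Point feature SLAM; least squares; dimensionality reduction; law of cosines.

## 1 Introduction

Under independent Gaussian noise, maximum likelihood SLAM is a nonlinear least squares problem over robot poses and feature positions (Dellaert & Kaess 2006). Its nonlinearity lies in the orientations, and it takes a simple form in 2D when the covariance matrices are spherical. In this setting, Wang, Huang, Frese & Dissanayake (2013) reduced one-step SLAM to a problem in one variable. Wang et al. (2015, Theorem 2) reduced $m$-step SLAM to a problem in $m$ variables and gave its objective function explicitly. They wrote out the proof for $m=2$ and noted that the general case follows the same outline.

The elimination of positions is an instance of variable projection (Golub & Pereyra 2003), which was developed for SLAM by Khosoussi, Huang & Dissanayake (2016) and recently by Sanderson et al. (2026). Reduced quadratic forms in the rotations were derived for point cloud registration by Chaudhury, Khoo & Singer (2015), for pose graphs by Rosen, Carlone, Bandeira & Leonard (2019), and for landmark SLAM by Fan, Wang, Rubenstein & Murphey (2020) and Holmes & Barfoot (2023). The closest to our argument is that of Chaudhury et al. (2015, Section 2.1), where the optimal positions are already expressed as linear combinations of the unknown orthogonal transforms.

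The contribution of this paper is a simpler proof of the theorem of Wang et al. (2015), under the same assumptions and with the same constants. The derivations above solve for the positions with the rotations as parameters, and then simplify the resulting matrix expression. We split the data by pose and solve first, with no rotations present. The rotations then act on $m+1$ fixed vectors, and the theorem comes down to computing the squared length of their sum.

Sections 2 and 3 set up the problem and its matrix form. Section 4 contains the theorem, its proof and a comparison with earlier proofs. Section 5 works through an example, and Section 6 concludes.

*Notations:* We write $\otimes$ for the Kronecker product, $|\cdot|$ for Euclidean length, and $\|x\|_M^2=x^TMx$ for positive definite $M$. The angle $\mathrm{wrap}(\theta)\in(-\pi,\pi]$ equals $\theta$ modulo $2\pi$. The matrix $R(\theta)$ rotates the plane counterclockwise by $\theta$. The matrix $\bar R(\theta)=I\otimes R(\theta)$, whose size is set by the context, applies this rotation to every block of a stack of planar vectors.

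## 2 Problem Formulation

Consider poses $r_0,\dots,r_m$ ($m\ge1$) and features $f_1,\dots,f_n$, each feature being observed at least once. Let $X_v\in\mathbb R^2$ be the position of a pose or feature $v$, and let $\phi_i$ be the orientation of $r_i$. The frame is fixed by $X_{r_0}=0$ and $\phi_0=0$. The unknowns are $\phi=(\phi_1,\dots,\phi_m)$ and the stack $X\in\mathbb R^{2(n+m)}$ of all positions other than $X_{r_0}$.

The SLAM graph has an edge from $r_i$ to each feature observed from $r_i$, and an odometry edge from $r_i$ to $r_{i+1}$ for $i<m$. An edge $e=(r_i,v)$ carries a measurement $d_e\in\mathbb R^2$ of the position of $v$ in the frame of $r_i$. The odometry from $r_{i-1}$ to $r_i$ also measures the change of orientation, with value $O_i^\phi$.

The covariance matrices are *spherical*. This means that an observation $e$ has covariance $w_e^{-1}I_2$, and the $i$-th odometry $e$ has covariance $\mathrm{diag}(w_e^{-1}I_2,p_i)$, where all $w_e,p_i>0$. The $m$-step SLAM problem is to minimize

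$$
F(X,\phi)=\sum_{e=(r_i,v)}w_e\,\big|d_e-R(\phi_i)^T(X_v-X_{r_i})\big|^2+g(\phi), \tag{1}
$$

where

$$
g(\phi)=\sum_{i=1}^m p_i^{-1}\big(\mathrm{wrap}(O_i^\phi-\phi_i+\phi_{i-1})\big)^2 .
$$

## 3 Matrix Formulation when Covariance Matrices are Spherical

This section recalls the formulation of Wang et al. (2015) and checks the facts about it that we need.

Let $A=A^0\otimes I_2$, where $A^0$ is the incidence matrix of the graph without the row of $r_0$. Thus the block of $A^TX$ at $e=(r_i,v)$ is $X_v-X_{r_i}$. Let $C=\mathrm{diag}(w_e)\otimes I_2$, and let $z$ be the stack of the $d_e$. Obtain $z_i$ from $z$, and $A_i$ from $A$, by setting to zero the entries, respectively columns, of all edges that do not leave $r_i$. Since $C$ is diagonal,

$$
A_iCz=ACz_i. \tag{2}
$$

Let $\check R$ be the block-diagonal matrix with block $R(\phi_i)$ at each edge leaving $r_i$. Rotations preserve length, so

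$$
F(X,\phi)=\|A^TX-\check Rz\|_C^2+g(\phi),\qquad
\check Rz=\sum_{i=0}^m\bar R(\phi_i)z_i,\qquad
\|\check Rz\|_C^2=z^TCz. \tag{3}
$$

The matrix $L=ACA^T$ is positive definite. Indeed, $A^TX=0$ puts the two ends of every edge at the same point, and every vertex is connected to $r_0$, so $X=0$. Moreover,

$$
A,\ A^T,\ C\ \text{ and hence }\ L\ \text{ commute with }\bar R(\theta), \tag{4}
$$

because $(M\otimes I_2)\bar R(\theta)=M\otimes R(\theta)=\bar R(\theta)(M\otimes I_2)$ for any matrix $M$.

The theorem uses the following constants, for $0\le i,j\le m$:

$$
Q=C-CA^TL^{-1}AC,\qquad Q_i=CA_i^TL^{-1}AC,\qquad z_j^\perp=\bar R(\tfrac\pi2)z_j,
$$

$$
b_{ij}=\sqrt{(z^TQ_iz_j)^2+(z^TQ_iz_j^\perp)^2},\qquad
\phi_{ij0}=\mathrm{atan2}(z^TQ_iz_j^\perp,\ z^TQ_iz_j),
$$

and $c_0=z^TCz-\sum_{i=0}^m b_{ii}$. If $b_{ij}=0$, the angle $\phi_{ij0}$ may be chosen arbitrarily.

## 4 $m$-Step SLAM Reduces to a Problem in the $m$ Orientations

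### 4.1 The theorem and its proof

Define one fixed vector for each pose, and their rotated sum:

$$
Y_i=L^{-1}ACz_i,\qquad Y=Y(\phi)=\sum_{i=0}^m\bar R(\phi_i)Y_i. \tag{5}
$$

**Theorem 1** (Wang et al. 2015, Theorem 2). *For the 2D SLAM problem (1) with spherical covariance matrices, let*

$$
f_0(\phi)=(\check Rz)^TQ(\check Rz)+g(\phi).
$$

*Then for all $X$ and $\phi$,*

$$
F(X,\phi)=f_0(\phi)+\|X-Y(\phi)\|_L^2. \tag{6}
$$

*Hence minimizing $F$ is equivalent to the $m$-variable nonlinear least squares problem of minimizing $f_0(\phi)=F(Y(\phi),\phi)$. The minimum values agree, and $(X,\phi)$ minimizes $F$ if and only if $\phi$ minimizes $f_0$ and $X=Y(\phi)$. Furthermore,*

$$
f_0(\phi)=c_0-2\sum_{0\le i<j\le m}b_{ij}\cos(\phi_j-\phi_i-\phi_{ij0})+g(\phi). \tag{7}
$$

**Proof.** By (4), rotating both sides of $LY_j=ACz_j$ gives

$$
L\bar R(\theta)Y_j=AC\bar R(\theta)z_j. \tag{8}
$$

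*Completing the square.* Put $\theta=\phi_j$ in (8) and sum over $j$ to get $LY=AC\check Rz$. With (3), this yields

$$
\|A^TX-\check Rz\|_C^2=X^TLX-2X^TLY+z^TCz=\|X-Y\|_L^2+z^TCz-\|Y\|_L^2 .
$$

Since $\|Y\|_L^2=(AC\check Rz)^TL^{-1}(AC\check Rz)$, the last two terms together equal $(\check Rz)^TQ(\check Rz)$. This proves (6), and the equivalence follows because $L$ is positive definite.

*The law of cosines.* It remains to compute $\|Y\|_L^2$. By (4), $\bar R(\alpha)^TL\bar R(\beta)=L\bar R(\beta-\alpha)$, so

$$
\|Y\|_L^2=\sum_{i=0}^m\|Y_i\|_L^2+2\sum_{i<j}Y_i^TL\bar R(\phi_j-\phi_i)Y_j. \tag{9}
$$

By (2), $Y_i=L^{-1}A_iCz$, and thus $Y_i^TAC=z^TQ_i$. Multiplying (8) on the left by $Y_i^T$ therefore gives

$$
Y_i^TL\bar R(\theta)Y_j=z^TQ_i\,(z_j\cos\theta+z_j^\perp\sin\theta)=b_{ij}\cos(\theta-\phi_{ij0}). \tag{10}
$$

For $j=i$, the maximum of the right side over $\theta$ is $b_{ii}$. Since $\bar R(\theta)$ preserves $\|\cdot\|_L$, the Cauchy–Schwarz inequality shows that the left side is largest at $\theta=0$. Hence $\|Y_i\|_L^2=b_{ii}$. Substituting this and (10) into (9) turns $f_0=z^TCz-\|Y\|_L^2+g$ into (7). $\square$

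**Remark 1.** The case $m=2$ is Theorem 1 of Wang et al. (2015). The proof never uses the form of $g$, so it also covers the case $g=0$, where the orientation part of the odometry is discarded.

**Remark 2.** The optimal positions are $Y(\phi)=(ACA^T)^{-1}AC\check Rz$. The manuscript of Wang et al. (2015) prints $C^{-1}$ in place of $C$ in this formula (Lemma 1 and equation (55)). The misprint does not affect $Q$ or the statement of their theorem.

### 4.2 Comparison with earlier proofs

The formulation, the constants and the commutation property (4) are due to Wang et al. (2015). Their proof quotes a linear least squares lemma and the closure of spherical matrices under products and inverses. It splits $\check R$ into masked rotation matrices and moves each of them through $CA^T(ACA^T)^{-1}AC$, one factor at a time. It then establishes $b_{ij}=b_{ji}$ and $\phi_{ij0}=-\phi_{ji0}$ in order to pair the terms.

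None of these steps is needed above. The inverse in (5) acts on unrotated data, so no rotation is moved through it. Each pair $i<j$ already appears just once in (9), because an inner product is symmetric.

Chaudhury et al. (2015, Section 2.1), Rosen et al. (2019, Section 3.1 and Appendix B) and Fan et al. (2020, Section IV-B) assemble a block matrix for the joint quadratic form in positions and rotations. They then pass to its Schur complement using the pseudoinverse of the graph Laplacian. Holmes & Barfoot (2023, Section IV) differentiate a Frobenius norm and use the same pseudoinverse to form a projection matrix. Our formula for $Y(\phi)$ is the anchored, weighted, planar counterpart of equation (15) of Chaudhury et al.

These derivations serve broader purposes, and all but that of Fan et al. also apply in 3D. They end with a trace or Hermitian form, from which the cosine formula and its constants would still have to be extracted. The proof above needs no joint block matrix, pseudoinverse, projection or derivative. The single relation (8) supplies both the elimination of the positions and the constants.

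## 5 Example

Let $m=n=1$, with unit weights. Write $a$ and $d$ for the observations of the feature from $r_0$ and $r_1$, and $o$ for the translation part of the odometry. With $X=(X_{f_1}^T,X_{r_1}^T)^T$,

$$
L=\begin{bmatrix}2&-1\\-1&2\end{bmatrix}\otimes I_2,\qquad
Y_0=\frac13\begin{bmatrix}2a+o\\a+2o\end{bmatrix},\qquad
Y_1=\frac13\begin{bmatrix}d\\-d\end{bmatrix}.
$$

Then $Y_0^TL\bar R(\theta)Y_1=\frac13(a-o)^TR(\theta)d$ and $c_0=\frac13(|a-o|^2+|d|^2)$. Theorem 1 gives

$$
f_0(\phi_1)=\tfrac13\,|a-o-R(\phi_1)d|^2+g(\phi_1).
$$

The first term is the cost of sharing the closing error of the triangle $r_0r_1f_1$ equally among its three edges. In this case (7) is the ordinary law of cosines for the vectors $a-o$ and $R(\phi_1)d$.

## 6 Conclusions

For 2D point feature SLAM with spherical covariance matrices, the dimensionality reduction theorem follows from completing one square and expanding another. The cosine coefficients are determined by the inner products of $m+1$ fixed vectors and their quarter turns. The same vectors, rotated and added, give the optimal positions for any choice of orientations.
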